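# What a Second Split Buys in Combining Factorial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much ARM (Adaptive Regression by Mixing) gains from averaging its weights over random splits of the data. The setting is a balanced Gaussian design with $N$ cells and $K$ factorial models, including the saturated one. ARM uses the pooled variance, combines the full-data fits, and splits each cell in the ratio $t:1$ with $t\ge1$. Regret is the excess risk over the best model, in units of the error variance divided by the sample size.

With one split the regret is $O(t\log K+\sqrt{tN\log K}+N/t)$. A second split removes the middle term. It also removes the last term if $N\le(16-\alpha)t^3\log t$ for a fixed $\alpha>0$, and the constant 16 is sharp. Away from this threshold, these orders are attained by the worst lists of models in large two-level designs.

For all hierarchical models on a fixed number of factors with many levels, the worst-case regret is at least of order $N^{2/3}$ with one split and $N^{1/2}$ for any selection rule. Two splits achieve $O((N/\log N)^{1/3})$ when the number of replicates exceeds $1+(N/\log N)^{1/3}$.

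*Key words:* model combining, data splitting, ANOVA, oracle inequality, adaptive regression by mixing

## 1 Introduction

ARM (Yang, 2001) fits the candidate models on one part of the data and weights them by how well they predict the other part. Chen, Giannakouros and Yang (2007) adapted it to factorial experiments by splitting the replicates within each cell. Their algorithm repeats the splitting and averages the weights, and in their examples it often beats model selection. Their risk bound concerns a sequential variant with one split. It needs boundedness conditions, has leading constant at least 2, and compares ARM with models fitted to part of the data. It therefore cannot say whether the repetition matters, or whether ARM improves on selection.

The usual treatment of an average over splits is by convexity: the average is no worse than a single split (Rigollet and Tsybakov, 2007; Lecué and Mitchell, 2012; Maillard, Arlot and Lerasle, 2021). There is evidence that it can be better. Bühlmann and Yu (2002) analyzed how resampling smooths a hard decision. Maillard (2020) found asymptotic gains from aggregating hold-out choices among Fourier series density estimators. To our knowledge, it has not been asked whether the repetition changes the order of the worst-case regret of ARM.

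We show that it does, and that two splits suffice. The benefit depends sharply on the splitting ratio. On one side of a threshold, ARM is no better in order than the best selection rule. On the other side it can be better by a power of the number of cells. Our bounds have leading constant 1, compare with the full-data fits, and need no bounds on the means or the variance.

Two known benchmarks put this in context. Selection rules can have regret of square-root order (Juditsky, Rigollet and Tsybakov, 2008; for two projections, Gerchinovitz, 2011). With known variance, procedures that do not split the data attain regret of order $\log K$ (Leung and Barron, 2006; Bellec, 2018). Our lower bounds show that ARM does not attain this second benchmark for any splitting ratio $t\ge1$ or number of splits.

Section 2 gives the setting and section 3 the algorithm. Section 4 states the results, and section 5 summarizes them and their limits. The proofs are in an appendix.

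## 2 Problem Setup

There are $\Phi\ge2$ factors with $I_1,\dots,I_\Phi\ge2$ levels, giving $N=\prod I_j$ cells. Each cell has $J\ge2$ replicates, and $n=NJ$. We observe
$$Y_{c,j}=\mu_c+\epsilon_{c,j},$$
where the errors are independent $\mathcal N(0,\sigma^2)$ and $\sigma^2$ is unknown. Let $\bar Y\in\mathbb R^N$ be the vector of cell averages.

A *factorial model* consists of the intercept and a set of main effects and interactions. We are given $K\ge2$ such models, and **we assume throughout that the saturated model is one of them**. Model $k$ has dimension $d_k$, orthogonal projection $P_k$, and least squares fit $\hat\mu^{(k)}=P_k\bar Y$. The projections commute because the design is balanced. Write $L=\log K$, and $|\cdot|$ for the Euclidean norm.

The risk of an estimator is $R(\mu,\hat\mu)=N^{-1}E|\hat\mu-\mu|^2$, and its *regret* is
$$\mathrm{Reg}(\hat\mu)=\frac n{\sigma^2}\Big\{R(\mu,\hat\mu)-\min_kR(\mu,\hat\mu^{(k)})\Big\}.$$
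On this scale each fitted parameter costs 1, and the saturated model has risk $N$. The *maximum regret* is the supremum over $\mu$ and $\sigma$. A *selection rule* returns one of the $\hat\mu^{(k)}$, chosen from the data in any way, possibly at random.

## 3 Combining over Repeated Splits

Fix positive integers $J_1\ge J_2$ with $J_1+J_2=J$, and call $t=J_1/J_2$ the *splitting ratio*. Let $\hat\sigma^2$ be the pooled within-cell variance of all the data.

**Algorithm**

- *Step 1.* Independently in each cell, choose $J_1$ observations at random for estimation. Keep the other $J_2$ for evaluation.
- *Step 2.* Fit each model to the estimation data. Let $D_k$ be the sum of squared errors of model $k$ on the evaluation data.
- *Step 3.* Set $W_k=\exp\{-D_k/(2\hat\sigma^2)\}\big/\sum_l\exp\{-D_l/(2\hat\sigma^2)\}$.
- *Step 4.* Average the weights over $M$ independent splits to get $\hat W_k$. Return $\tilde\mu=\sum_k\hat W_k\hat\mu^{(k)}$.

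**Remarks:**

(1) This is the algorithm of Chen et al. (2007, section 4) with the pooled variance, which is one of their options. We take the fits in the last step to be the full-data fits.

(2) We allow $M=\infty$, meaning the average over all splits.

## 4 Combining versus Selecting

### 4.1 A Risk Bound for ARM

**Theorem 1.** *Consider any design and list of models as in section 2, any $\mu$ and $\sigma$, and any $t\ge1$. There is an absolute constant $C$ such that:*

*(i) if $M=1$, then $\mathrm{Reg}(\tilde\mu)\le C(tL+\sqrt{tNL}+N/t)$;*

*(ii) if $M\ge2$, then $\mathrm{Reg}(\tilde\mu)\le C(tL+N/t)$.*

*Moreover, for each $\alpha\in(0,1]$ there is a constant $C_\alpha$ such that:*

*(iii) if $M\ge2$ and $N\le(16-\alpha)t^3\log t$, then $\mathrm{Reg}(\tilde\mu)\le C_\alpha tL$.*

The term $tL$ is the cost of a small evaluation sample. The term $N/t$ comes from the familiar bias of cross-validation, which charges $2+1/t$ per parameter in place of 2 (Burman, 1989; Zhang, 1993). All splits share this bias. Part (iii) says that the variance removed by averaging can nevertheless pay for it in full.

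A heuristic calculation explains the constant. Take two nested models that differ by $d$ parameters and have nearly equal risks. The evaluation criterion favors the smaller one by $d/t$, with standard deviation about $\sqrt{8td}$. A split thus prefers the larger one with probability $p\approx\exp\{-d/(16t^3)\}$. Disagreement between two splits lowers the risk by order $pd$. This covers a loss of order $d/t$ when $p$ is large compared with $1/t$, that is, when $d$ is below $16t^3\log t$.

### 4.2 All Hierarchical Models

Chen et al. combine all hierarchical models, of which there are 19 for three factors and 167 for four. The threshold is sharp for these lists when the factors have many levels. We write $a\asymp b$ if $a/b$ lies between two positive constants.

**Theorem 2.** *Fix $\Phi$ and $\alpha\in(0,1]$. Let the list consist of all hierarchical models, and let $\min_jI_j$ be sufficiently large. The following hold with constants depending only on $\Phi$ and $\alpha$.*

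*(i) If $M\ge2$ and $N\le(16-\alpha)t^3\log t$, the maximum regret of ARM is $O(t)$.*

*(ii) If $M\ge2$ and $N\ge(16+\alpha)t^3\log t$, it is $\asymp N/t$.*

*(iii) If $M=1$, it is at least $cN^{2/3}$ for every $t\ge1$.*

*(iv) The smallest maximum regret of a selection rule is $\asymp N^{1/2}$.*

Put $t_N=(N/\log N)^{1/3}$. The threshold lies at $t\sim(3/16)^{1/3}t_N$. As $t$ crosses it, the maximum regret falls from order $N^{2/3}(\log N)^{1/3}$ to $O(t_N)$. The first order is worse than that of the best selection rule, and the second is better.

### 4.3 Which Splitting Ratio Is Best

The dependence on $K$ in Theorem 1 is also exact. Consider two-level designs, so that $N=2^\Phi$, and let $2\le K\le2^{N-1}$. Let $\mathcal A$ be the largest maximum regret of ARM over all lists of at most $K$ factorial models that contain the saturated one. The models need not be hierarchical. Let $\mathcal S$ be the corresponding quantity when each list is given its best selection rule.

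**Theorem 3.** *Fix $\alpha\in(0,1]$. For two-level designs with $N$ sufficiently large, $\mathcal S\asymp\sqrt{NL}$ and*
$$\mathcal A\asymp\begin{cases}tL+\sqrt{tNL}+N/t,&M=1,\\ tL+N/t,&M\ge2,\quad N\ge(16+\alpha)t^3\log t,\\ tL,&M\ge2,\quad N\le(16-\alpha)t^3\log t.\end{cases}$$
*The constants and the required size of $N$ depend only on $\alpha$.*

**Corollary.** *In the setting of Theorem 3, suppose there are enough replicates to use the indicated ratios. The best attainable orders are as follows.*

| Method | Splitting ratio (rounded up) | Regret |
|---|---|---|
| ARM, $M=1$ | $(N/L)^{1/3}$ | $N^{2/3}L^{1/3}$ |
| Selection | – | $\sqrt{NL}$ |
| ARM, $2\le M\le\infty$ | $\min\{t_N,\sqrt{N/L}\}$ | $\min\{t_NL,\sqrt{NL}\}$ |

*If $\mathcal A/\mathcal S\to0$ as $N\to\infty$, then eventually $M\ge2$, and*
$$J\ge(1-o(1))\Big(\frac{3N}{16\log N}\Big)^{1/3},\qquad \log K=o\big(N^{1/3}\log^{2/3}N\big).$$

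## 5 Summary and Conclusion

For the worst-case regret of the algorithm in section 3, we have found:

- With one split, ARM is never of smaller order than the best selection rule in the settings of Theorems 2 and 3.
- A second split can change the order. For the worst lists and away from the threshold, further splits change only the constant.
- In those settings, beating selection in order requires at least about $(3N/(16\log N))^{1/3}$ replicates per cell. With a fixed number of replicates, the maximum regret is of order $N$.

These statements concern orders of magnitude. They do not rank the methods in designs with 8 or 16 cells, or at a particular $\mu$. We have not treated model-dependent variance estimates or the critical window $N/(t^3\log t)\to16$. The single-split lower bound uses the likelihood scaling of the weights in Step 3. It is akin to the failure of exponential weights at low temperature (Lecué and Mendelson, 2013).

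## Appendix: Theory and Proof

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless they carry a subscript. The standard normal distribution function and density are $G$ and $\varphi$.

### Reduction

Put
$$\theta=\sqrt J\mu/\sigma,\qquad X=\sqrt J\,\bar Y/\sigma=\theta+\varepsilon,\qquad v_k=P_kX,\qquad \ell_k=|v_k-\theta|^2.$$
Let the index $*$ minimize $E\ell_k=d_k+|(I-P_k)\theta|^2$, so that $E\ell_*\le N$. With $\tilde\theta=\sum_k\hat W_kv_k$, the regret is $E|\tilde\theta-\theta|^2-E\ell_*$.

The residual vectors $\xi_c=(Y_{c,j}-\bar Y_c)_{j\le J}/\sigma$ are independent of each other and of $X$. Each is standard Gaussian on the space of contrasts in $\mathbb R^J$. Hence $T=\hat\sigma^2/\sigma^2=|\xi|^2/\nu$ is a $\chi^2_\nu/\nu$ variable, where $\nu=N(J-1)\ge\max(N,t)$.

A split of cell $c$ defines a unit contrast $a_c$. Its entries are $(Jt)^{-1/2}$ on the estimation part and $-(t/J)^{1/2}$ on the evaluation part. Let $Z_c=\langle a_c,\xi_c\rangle$. Then $Z\sim\mathcal N(0,I_N)$ is independent of $X$. The averages of the two parts, on the scale of $X$, are $X+Z/\sqrt t$ and $X-\sqrt tZ$. This is the usual Gaussian representation of data splitting (see Rasines and Young, 2023). Expanding $D_k$ gives $W_k\propto e^{-H_k/\beta}$, where
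$$H_k=-|v_k|^2+2\sqrt t\,\langle Z,v_k\rangle+\kappa|P_kZ|^2,\qquad \kappa=2+1/t,\qquad \beta=2(1+t)T.\tag{1}$$
Since $H_k-\min_lH_l\le-\beta\log W_k$ and entropy is at most $L$,
$$\sum_kW_kH_k-\min_kH_k\le\beta L\le4tTL.\tag{2}$$

Let $\hat k$ be an index drawn from the weights of one split. The symbols $Z$ and $H_k$ refer to that split. Let $\hat k'$ be drawn in the same way from an independent split of the same data. Define
$$Q=E|v_{\hat k}-v_{\hat k'}|^2,\qquad \Gamma=H_*-\min_kH_k\ge0,\qquad r_k=|v_k-v_*|,\qquad\delta_k^2=Er_k^2,$$
$$e_k=2(\langle\varepsilon,v_k\rangle-d_k)-\kappa(|P_kZ|^2-d_k),\qquad \zeta=\max_{k,l}\frac{|\langle Z,v_k-v_l\rangle|}{|v_k-v_l|},$$
with $0/0=0$. Given $X$, $\zeta$ is a maximum of at most $K^2$ absolute standard normals. Thus $E\zeta^2\le CL$.

### Two preliminary bounds

**Lemma 1.** *For $0<\lambda\le1$,*
$$E\max_k\{\delta_k^2-(1+\lambda)r_k^2\}\le CL/\lambda,\qquad E\max_k\{e_k-e_*-\lambda r_k^2\}\le CL/\lambda.$$
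*The second bound also holds with $\kappa=0$ in the definition of $e_k$. Moreover, $d_*-d_k\le\delta_k^2/2$.*

*Proof.* Use an orthonormal basis that diagonalizes all the projections. Let $\pi_i\in\{0,\pm1\}$ be the diagonal entries of $P_k-P_*$. Then $\delta_k^2=\sum\pi_i^2(1+\theta_i^2)$, and
$$\delta_k^2-r_k^2=\sum\pi_i^2(1-\varepsilon_i^2-2\theta_i\varepsilon_i),\qquad e_k-e_*=\sum\pi_i\{2\theta_i\varepsilon_i+2(\varepsilon_i^2-1)-\kappa(Z_i^2-1)\}.$$
For a standard normal $g$ and $|y|\le1/4$, we have $Ee^{xg+y(g^2-1)}\le e^{x^2+2y^2}$. So if $U_k$ is either sum, $\log Ee^{uU_k}\le Cu^2\delta_k^2$ for $|u|\le c$.

Taking $u=c\lambda$ gives $Ee^{u(U_k-\lambda\delta_k^2/2)}\le1$. By Jensen's inequality, $E\max_k(U_k-\lambda\delta_k^2/2)\le CL/\lambda$. The first bound follows because $\lambda/(1+\lambda)\ge\lambda/2$. The second follows from
$$e_k-e_*-\lambda r_k^2=(e_k-e_*-\lambda\delta_k^2/2)+(\lambda/2)(\delta_k^2-2r_k^2).$$

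Finally, $\sum\pi_i(1-\theta_i^2)=E\ell_k-E\ell_*\ge0$. Therefore $2(d_*-d_k)=-2\sum\pi_i\le-\sum\pi_i(1+\theta_i^2)\le\delta_k^2$. ∎

**Lemma 2.** *$E\,r_{\hat k}^2\mathbf 1\{r_{\hat k}^2>72N\}\le CtL$. In particular, $Q\le4Er_{\hat k}^2\le C(N+tL)$.*

*Proof.* Put $x_k=|X-v_k|$. Comparison with the saturated model gives
$$H_k-\min_lH_l\ge x_k^2-2\sqrt t\,\zeta x_k-3|Z|^2\ge x_k^2/2-2t\zeta^2-3|Z|^2.$$
Also $x_*^2\le2N+2|\varepsilon|^2$, since $|(I-P_*)\theta|^2\le N$. Hence $r_{\hat k}^2\le2x_{\hat k}^2+2x_*^2\le36N+U$, where
$$U=4(H_{\hat k}-\min_lH_l)+8t\zeta^2+12(|Z|^2-2N)_++4(|\varepsilon|^2-2N)_+.$$
By (2) and $E(\chi_N^2-2N)_+\le1/2$, we have $EU\le CtL$. If $r_{\hat k}^2>72N$, then $r_{\hat k}^2\le2U$. ∎

### Proof of Theorem 1 (i) and (ii)

From $\ell_k=|\theta|^2-|v_k|^2+2\langle\varepsilon,v_k\rangle$ and (1),
$$\ell_k-\ell_*=H_k-H_*-2\sqrt t\,\langle Z,v_k-v_*\rangle+b_k,\qquad b_k=\frac{d_*-d_k}t+e_k-e_*.$$
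Since $Ea_c=0$, the vector $Z$ has conditional mean zero given the data and $\hat k'$. Consequently
$$|E\langle Z,v_{\hat k}-v_*\rangle|=|E\langle Z,v_{\hat k}-v_{\hat k'}\rangle|\le(Q\,E\zeta^2)^{1/2}.$$
Together with (2), this gives
$$E\ell_{\hat k}-E\ell_*\le4tL+C\sqrt{tLQ}+Eb_{\hat k}-E\Gamma.\tag{3}$$
Lemma 1 with $\lambda=1/t$ and Lemma 2 give
$$Eb_{\hat k}\le C(N/t+tL).\tag{4}$$

For $M=1$, Jensen's inequality gives $E|\tilde\theta-\theta|^2\le E\ell_{\hat k}$. Part (i) follows from (3), (4) and Lemma 2.

For $M\ge2$, $\tilde\theta$ is an average, over pairs of independent splits, of conditional expectations of $(v_{\hat k}+v_{\hat k'})/2$. Therefore
$$E|\tilde\theta-\theta|^2\le E\big|\tfrac12(v_{\hat k}+v_{\hat k'})-\theta\big|^2=E\ell_{\hat k}-Q/4.$$
Using such a negative term to absorb noise is a standard device in aggregation (Leung and Barron, 2006; Audibert, 2007). With (3) it yields
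$$\mathrm{Reg}(\tilde\mu)\le CtL+Eb_{\hat k}-E\Gamma-Q/8.\tag{5}$$
Part (ii) follows from (4). ∎

### Paying for the bias

For part (iii) we must cover $Eb_{\hat k}$ by the two negative terms in (5). The next lemma shows that $\Gamma$ is large when $v_{\hat k}$ is concentrated away from $v_*$. The one after it shows that $Q$ is large when $v_{\hat k}$ is not concentrated.

For $\eta\in(0,1)$ and a fixed index $l$, put
$$p_l=P(|v_{\hat k}-v_l|>\eta r_l\mid X).$$

**Lemma 3.** *Fix $\eta\in(0,1)$ and $A>0$. If $t\ge t_1(\eta,A)$, then on the event $p_l\le A/t$,*
$$E(\Gamma\mid X)\ge(1-\eta)^3\sqrt{8t\log t}\;r_l-CtL.$$

*Proof.* Condition on $X$ throughout, and assume $r_l>0$. Put
$$u=(v_l-v_*)/r_l,\qquad s=(1-\eta)\sqrt{2\log t},\qquad F=\{k:|v_k-v_l|>\eta r_l\}.$$
Replace each $\xi_c$ by $\xi_c+su_ca_c$. This shift has length $s$. It leaves $X$ unchanged and sends $Z$ to $Z+su$. Let $\tilde H_k$ and $\tilde k$ be the criterion and the drawn index for the shifted data, with the same split and with $T$ recomputed.

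The likelihood ratio of the shift is $e^{sg-s^2/2}$, where $g=\langle u,Z\rangle$ is standard normal. Separating the cases $g\le s+h$ and $g>s+h$,
$$P(\tilde k\in F)=E\big[\mathbf 1\{\hat k\in F\}e^{sg-s^2/2}\big]\le At^{(1-\eta)^2-1}e^{sh}+G(-h).$$
Choose $h$ with $G(-h)=\eta/2$. Since $e^{sh}=t^{o(1)}$, we get $P(\tilde k\in F)\le\eta$ for large $t$.

By (1),
$$\tilde H_k-H_k=2\sqrt t\,s\langle u,v_k\rangle+\kappa\big(2s\langle P_ku,Z\rangle+s^2|P_ku|^2\big).$$
It follows that $\Gamma\ge H_*-H_{\tilde k}\ge2\sqrt t\,s\langle u,v_{\tilde k}-v_*\rangle-U$, where
$$U=\tilde H_{\tilde k}-\min_k\tilde H_k+6s\max_k|\langle(P_k-P_*)u,Z\rangle|+3s^2\ge0.$$
The shifted $T$ has mean $1+s^2/\nu\le3$. So (2) gives $EU\le12tL+Cs\sqrt L+3s^2\le CtL$.

If $\tilde k\notin F$, then $\langle u,v_{\tilde k}-v_*\rangle\ge(1-\eta)r_l$. If $\tilde k\in F$, we use only $\Gamma\ge0$. Thus
$$\Gamma\ge2\sqrt t\,s(1-\eta)r_l\mathbf 1\{\tilde k\notin F\}-U.$$
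Taking expectations proves the lemma. ∎

The probability $p_l$ averages over fresh residuals, whereas the two splits defining $Q$ share their residuals. We now compare the two kinds of variation. Let $k^\circ$ be a copy of $\hat k$ obtained from the same $X$, with independent residuals and an independent split. Let $\bar v_k$ be the point nearest to $v_k$ in the ball of radius $2\sqrt{72N}$ about $v_*$.

**Lemma 4.** *If $J\ge3$, $L\le N^{0.35}$ and $N$ is sufficiently large, then*
$$E|\bar v_{\hat k}-\bar v_{k^\circ}|^2\le32Q+C.$$

*Proof.* First replace $T$ by 1 in the weights. Call the resulting weights $W^0_k$ and the three indices $k_0,k_0',k_0^\circ$. Condition on $X$, and put
$$f(Z)=\sum_kW_k^0\bar v_k,\qquad m=Ef(Z),\qquad V=E|\bar v_{k_0}-m|^2.$$
Then
$$E|\bar v_{k_0}-\bar v_{k_0^\circ}|^2=2V,\qquad E|\bar v_{k_0}-\bar v_{k_0'}|^2=2V-2E\langle f(Z)-m,f(Z')-m\rangle,$$
where $Z'$ belongs to the second split.

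Given both splits, the pairs $(Z_c,Z_c')$ are independent standard bivariate normals with correlations $\rho_c=\langle a_c,a_c'\rangle$. These correlations are independent across cells and have mean zero. By symmetry, $Ea_ca_c^\top$ is $1/(J-1)$ times the projection onto contrasts. So $E\rho_c^2=1/(J-1)$, and $|E\rho_c^j|\le1/2$ for every integer $j\ge1$.

Expand the bounded function $f$ in orthonormal Hermite polynomials, with vector coefficients $f_{\mathbf j}$. For a standard normal pair $(g,g')$ with correlation $\rho$, these polynomials satisfy $Eh_i(g)h_j(g')=\rho^j\mathbf 1\{i=j\}$. Hence
$$E\langle f(Z)-m,f(Z')-m\rangle=\sum_{\mathbf j\ne0}|f_{\mathbf j}|^2\prod_cE\rho_c^{j_c}\le\tfrac12E|f(Z)-m|^2\le V/2.$$
After averaging over $X$, we obtain
$$E|\bar v_{k_0}-\bar v_{k_0^\circ}|^2\le2E|\bar v_{k_0}-\bar v_{k_0'}|^2.\tag{6}$$

Next we restore $T$. Suppose two probability vectors satisfy $w_k'\propto w_k^{1+y}$, where $|y|\log(KN^2)\le\log2$. Then
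$$w_k\le2w_k'+1/(KN^2).\tag{7}$$
Indeed, for $y\ge0$ we have $w_k'\ge w_k^{1+y}$, which is at least $w_k/2$ unless $w_k<1/(KN^2)$. For $y<0$ we have $w_k^{1+y}\ge w_k$ and $\sum_kw_k^{1+y}\le K^{|y|}\le2$.

Now $W_k\propto(W_k^0)^{1/T}$. For large $N$, (7) holds in both directions between $W$ and $W^0$ whenever $|T-1|\le N^{-0.4}$. This event fails with probability at most $2e^{-cN^{0.2}}$. Also $|\bar v_k-\bar v_l|^2\le CN$ for all $k,l$. Applying (7) to each of the two indices gives
$$E|\bar v_{\hat k}-\bar v_{k^\circ}|^2\le4E|\bar v_{k_0}-\bar v_{k_0^\circ}|^2+C,\qquad E|\bar v_{k_0}-\bar v_{k_0'}|^2\le4E|\bar v_{\hat k}-\bar v_{\hat k'}|^2+C.$$
Projection onto a ball is a contraction, so the last expectation is at most $Q$. Combining these bounds with (6) proves the lemma. ∎

### Proof of Theorem 1 (iii)

If $N\le t^2L$, or if $N$ is below a constant depending on $\alpha$, part (ii) suffices. We may therefore assume that $N$ is large and
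$$t^2L\le N\le(16-\alpha)t^3\log t.$$
Then $t^3\ge N/(16\log N)$. So $t$ is large, $J\ge3$, and $L\le N/t^2\le N^{0.35}$.

Choose $\eta=\eta(\alpha)\in(0,1)$ so small that
$$\Big(\sqrt{(1+\eta)/2}+\eta\sqrt{72}\Big)\sqrt{16-\alpha}\le(1-\eta)^3\sqrt8.$$
Define
$$\psi(r)=t^{-1}\big[\min\{N,(1+\eta)r^2/2\}+\eta r^2\big].$$
We have $d_*-d_k\le\min(N,\delta_k^2/2)$. The two bounds of Lemma 1, with $\lambda=\eta$ and $\lambda=\eta/t$ respectively, therefore give
$$Eb_{\hat k}\le E\psi(r_{\hat k})+C_\alpha tL.\tag{8}$$
For all $r$, $\psi(r)\le2r^2/t$. For $r^2\le72N$, the inequality $\min(x,y)\le\sqrt{xy}$ and the choice of $\eta$ give
$$\psi(r)\le(1-\eta)^3\sqrt{8t\log t}\;r.\tag{9}$$

Put $A=512/\eta^2$. Fix $X$ and an index $l$ with $r_l^2\le72N$. There are two cases.

- If $p_l\le A/t$, then (9) and Lemma 3 give $\psi(r_l)\le E(\Gamma\mid X)+CtL$.
- If $p_l>A/t$, note that $|v_k-v_l|>\eta r_l$ implies $|\bar v_k-\bar v_l|\ge\eta r_l$. This holds because $\bar v_l=v_l$ lies at distance at least $r_l$ from the boundary of the ball. Therefore
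$$\psi(r_l)\le2r_l^2p_l/A\le\tfrac1{256}E(|\bar v_{\hat k}-\bar v_l|^2\mid X).$$

In either case $\psi(r_l)$ is at most the sum of the two bounds. Take $l=k^\circ$ and integrate. Lemma 2 handles the indices with $r_l^2>72N$, and Lemma 4 then gives
$$E\psi(r_{\hat k})=E\psi(r_{k^\circ})\le E\Gamma+Q/8+CtL.$$
Substituting this and (8) into (5) completes the proof of Theorem 1. ∎

### Lower bounds for one block of effects

Consider a set of effects spanning $d$ dimensions. In this subsection $X,\theta,\varepsilon,Z$ denote coordinates in an orthonormal basis of that block. By (1), when two models differ only in the block, the relative weight of the larger is
$$w=(1+e^{\Delta/\beta})^{-1},\qquad\Delta=\sum_{i=1}^d\Delta_i,\qquad\Delta_i=-X_i^2+2\sqrt tZ_iX_i+\kappa Z_i^2.$$
Let $\bar w$ be its average over the $M$ splits, and put
$$\mathrm{Reg}_1=E|\bar wX-\theta|^2-\min(d,|\theta|^2).$$

**Lemma 5.** *There is an absolute constant $t_0$ such that, in each case below, some $\theta$ gives the stated bound.*

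*(a) For any $M$, if $d\ge(16+\alpha)t^3\log t$ and $d\ge d_0(\alpha)$, then $\mathrm{Reg}_1\ge c_\alpha d/t$.*

*(b) For any $M$, if $d=1$ and $t\ge t_0$, then $\mathrm{Reg}_1\ge ct$.*

*(c) For $M=1$, if $t\ge t_0$ and $d\ge t_0t$, then $\mathrm{Reg}_1\ge c(d/t+\sqrt{td})$.*

*(d) For $M=1$, if $d\le t_0t$ and $d$ is sufficiently large, then $\mathrm{Reg}_1\ge cd$.*

*Proof.* Take all coordinates of $\theta$ equal to $a$. The $\Delta_i$ are then independent and identically distributed, with
$$E\Delta_i=1+1/t-a^2,\qquad \operatorname{Var}\Delta_i=4t(1+a^2)+2+4a^2+2\kappa^2.$$
For $a^2\le2$, the variables $\Delta_i/\sqrt t$ have variance at least 4 and uniformly bounded sub-exponential norms. Bernstein's inequality and the Berry–Esseen theorem thus apply with absolute constants.

(a) Take $a^2=1+\gamma/t$, where $\gamma\in(0,1/4)$ satisfies $(1-2\gamma)^2(16+\alpha)>16$. We have
$$E\bar w\langle X,\theta\rangle=Ew\langle X,\theta\rangle\le|\theta|^2Ew+|\theta|\sqrt{Ew}\le2|\theta|^2Ew+1.$$
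Since $|\bar wX-\theta|^2\ge|\theta|^2-2\bar w\langle X,\theta\rangle$,
$$\mathrm{Reg}_1\ge\gamma d/t-8d\,Ew-2.$$
For large $d$ the hypothesis implies $t\le d^{1/3}$. It therefore suffices to show $Ew\le\gamma/(16t)$. Now
$$Ew\le P(\Delta\le\gamma d/t)+P(T>2)+e^{-\gamma d/(8t^2)}.$$
The last two terms are $O(e^{-c_\alpha d^{1/3}})$, so their sum is at most $\gamma/(32t)$ for large $d$.

We have $E\Delta=(1-\gamma)d/t$ and $\operatorname{Var}(\Delta_i/\sqrt t)\le8+C/t$. Bernstein's inequality gives
$$P(\Delta\le\gamma d/t)\le\exp\Big\{-\frac{(1-2\gamma)^2d}{(16+C/t)t^3}\Big\}.$$
If $t$ exceeds a constant depending on $\alpha$, this is at most $t^{-1-c_\alpha}\le\gamma/(32t)$. For the remaining $t$ it is at most $e^{-c_\alpha d}\le\gamma/(32t)$ when $d$ is large.

(b) Take $a=\sqrt t$. The event $\{0\le X\le2\sqrt t,\ Z\ge1\}$ has probability at least $0.1$ and implies $\Delta\ge0$. So $E(1-w)\ge0.05$, and
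$$\theta-E\bar wX=E(1-w)X\ge0.05\sqrt t-1.$$
Risk is at least squared bias. Hence $\mathrm{Reg}_1\ge(0.05\sqrt t-1)^2-1\ge ct$ for large $t$.

(c) Put $\omega=\sqrt{8td}$, $g=d/t+\omega$ and $a^2=1+g/d$. Here $o(1)$ refers to $\min(t,d/t)\to\infty$. Then $g/d=o(1)$, $E\Delta=-\omega$ and $\operatorname{Var}\Delta=(1+o(1))\omega^2$. We use the identity
$$|wX-\theta|^2-d=w(|\varepsilon|^2-d)+(1-w)g-w(1-w)|X|^2.\tag{10}$$
The first term has expectation at least $-\sqrt{2d}=-o(\omega)$.

Let $f(x)=e^x/(1+e^x)^2$. This is a probability density that decreases in $|x|$ and has total variation $1/2$. We have $w(1-w)=f(\Delta/\beta)$. Also $\beta\le2.1t$ outside an event of probability $e^{-cd}$. By Berry–Esseen, the distribution function of $\Delta$ is within $C/\sqrt d$ of the normal one with the same mean and variance. Since $t/\omega\to0$ and $d^{-1/2}=o(t/\omega)$,
$$Ew(1-w)\le Ef\Big(\frac\Delta{2.1t}\Big)+e^{-cd}\le\frac{2.1t}\omega\{\varphi(1)+o(1)\}.$$
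Furthermore $E(|X|^2-2.1d)_+\le C\sqrt d$. Hence
$$Ew(1-w)|X|^2\le\Big\{\frac{2.1^2}8\varphi(1)+o(1)\Big\}\omega\le\{0.134+o(1)\}\omega.$$
On the other hand,
$$E(1-w)\ge P(\Delta>0)-2Ew(1-w)=G(-1)+o(1).$$
Since $G(-1)>0.158$ and $g\ge\omega$, (10) gives $\mathrm{Reg}_1\ge0.02g$ once $t_0$ is large.

(d) Take $a=0$. Berry–Esseen gives $P(\Delta\le0)\ge G(-\sqrt{t_0})-C/\sqrt d$. For large $d$, the event $\{w\ge1/2,\ |X|^2\ge d/2\}$ therefore has probability at least $c$. Thus $\mathrm{Reg}_1=Ew^2|X|^2\ge cd$. ∎

The next lemma is a version of the known square-root lower bound for selection. We prove it in a form that can be summed over blocks.

**Lemma 6.** *There is a prior on $\theta\in\mathbb R^d$ with the following property. For every rule $S\in\{0,1\}$ based on $X$ and on randomness independent of $(\theta,X)$,*
$$E\{|SX-\theta|^2-\min(d,|\theta|^2)\}\ge c\sqrt d,$$
*where the expectation includes the prior.*

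*Proof.* Let $\tau=1\pm\gamma/\sqrt d$ with equal probabilities, and let $\theta\mid\tau\sim\mathcal N(0,\tau I_d)$. The oracle $S_0=\mathbf 1\{\tau>1\}$ has expected loss $dE\min(1,\tau)\ge E\min(d,|\theta|^2)$. Also
$$E(|\varepsilon|^2-|\theta|^2\mid X,\tau)=(1-\tau)\chi,\qquad\text{where }\chi=|X|^2/(1+\tau)\sim\chi_d^2.$$
So the expected loss of $S$ exceeds that of $S_0$ by $\gamma d^{-1/2}E[\chi\mathbf 1\{S\ne S_0\}]$.

The two laws of $X$ have Kullback–Leibler divergence at most $C\gamma^2$. For a small absolute $\gamma$, Pinsker's inequality gives $P(S\ne S_0)\ge0.4$. For a small absolute $c$, we have $P(\chi\le cd)\le0.2$ for all $d$. The bound follows. ∎

For a matching upper bound on any list with $L\le N$, let $\check k$ minimize Mallows' criterion $|X-v_k|^2+2Td_k$. Comparison with the saturated model gives $|X-v_{\check k}|^2\le2TN$, so $Er_{\check k}^2\le CN$. Comparison with model $*$ gives
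$$\ell_{\check k}-\ell_*\le2N|T-1|+(e_{\check k}-e_*),$$
where $e_k$ is taken with $\kappa=0$. Lemma 1 with $\lambda=\sqrt{L/N}$ then yields
$$\mathrm{Reg}(\hat\mu^{(\check k)})\le C\sqrt{NL}.\tag{11}$$

### Proof of Theorem 2

Here $K$ depends only on $\Phi$. The upper bounds follow from Theorem 1 and (11).

For the lower bounds, take the block to be the highest-order interaction. Its dimension $d=\prod(I_j-1)$ is $(1-o(1))N$ as $\min_jI_j\to\infty$. Give the component of $\theta$ in every other effect the norm $h$, and let $h\to\infty$. For large $h$, the best model has risk $N-d+\min(d,|\theta_{\rm block}|^2)$.

Exactly two models contain all the other effects. For fixed errors and splits, every remaining model has weight $O(e^{-c'h^2})$ for some $c'>0$, by (1). Hence $\tilde\theta-\theta$ converges to $\varepsilon$ off the block and to $\bar wX-\theta$ on it. By Fatou's lemma, the maximum regret is at least $\mathrm{Reg}_1$.

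Part (ii) now follows from Lemma 5(a) with $\alpha/2$ in place of $\alpha$. For part (iii), use Lemma 5(a) if $t<t_0$, and Lemma 5(d) if $t>d/t_0$. In between, use Lemma 5(c) and $d/t+\sqrt{td}\ge d^{2/3}$.

For part (iv), the loss of any selection rule on another effect $F$ is at least $\min(|\varepsilon_F|^2,h^2)$. The sum of these bounds has expectation tending to $N-d$. Lemma 6 on the block then gives maximum regret at least $c\sqrt d$. ∎

### Proof of Theorem 3

The upper bounds again follow from Theorem 1 and (11).

In a two-level design every effect has dimension 1. Take $q$ disjoint blocks of $d$ effects each, excluding the intercept. Let the list consist of the $2^q$ models obtained by deleting blocks from the saturated model. The criterion (1) is additive over blocks, so the weights of each split factorize. The regret of ARM is therefore the sum over blocks of the quantities $\mathrm{Reg}_1$. Put $q_K=\lfloor\log_2K\rfloor$, so that $q_K\asymp L$ and $1\le q_K\le N-1$.

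- With $q=1$ and $d=N-1$, Lemma 5(a) gives $\mathcal A\ge c_\alpha N/t$ if $N\ge(16+\alpha)t^3\log t$ and $N$ is large. This settles all cases with $t<t_0$, since then every claimed order is $O(N)$.
- With $q=q_K$ and $d=1$, Lemma 5(b) gives $\mathcal A\ge ctL$ for $t\ge t_0$.
- Let $M=1$ and $t\ge t_0$, and take $q=q_K$ and $d=\lfloor(N-1)/q_K\rfloor$. If $d\ge t_0t$, Lemma 5(c) gives $\mathcal A\ge c(N/t+\sqrt{tNL})$. Otherwise $N\le CtL$, and both terms are covered by the preceding bound.

For selection, use the last list with independent priors from Lemma 6 on the blocks. This gives $\mathcal S\ge cq_K\sqrt d\ge c\sqrt{NL}$. ∎

### Proof of the Corollary

Take $\alpha=1$. The upper bounds follow by inserting the stated ratios in Theorem 1. Here we use that $t=\lceil t_N\rceil$ satisfies $N\le15t^3\log t$ for large $N$.

For $M=1$, the lower bound follows from $N/t+\sqrt{tNL}\ge N^{2/3}L^{1/3}$. For $M\ge2$ there are two cases. If $N\ge17t^3\log t$, then $\mathcal A\ge c(tL+N/t)\ge c\sqrt{NL}$. Otherwise $t\ge ct_N$, and the second bound in the proof of Theorem 3 gives $\mathcal A\ge ct_NL$.

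Finally, suppose $\mathcal A/\mathcal S\to0$. By Theorem 3, for every fixed $\alpha$ we eventually have $M\ge2$ and $N<(16+\alpha)t^3\log t$. Since $J>t$, the bound on $J$ follows. The table forces $t_NL=o(\sqrt{NL})$, which is the bound on $\log K$. ∎

## References

- Audibert, J.-Y., 2007. Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems* 20.
- Bellec, P. C., 2018. Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.
- Bühlmann, P., Yu, B., 2002. Analyzing bagging. *Annals of Statistics* 30, 927–961.
- Burman, P., 1989. A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76, 503–514.
- Chen, L., Giannakouros, P., Yang, Y., 2007. Model combining in factorial data analysis. *Journal of Statistical Planning and Inference* 137, 2920–2934.
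- Gerchinovitz, S., 2011. *Prediction of Individual Sequences and Prediction in the Statistical Framework.* Ph.D. thesis, Université Paris-Sud.
- Juditsky, A., Rigollet, P., Tsybakov, A. B., 2008. Learning by mirror averaging. *Annals of Statistics* 36, 2183–2206.
- Lecué, G., Mendelson, S., 2013. On the optimality of the aggregate with exponential weights for low temperatures. *Bernoulli* 19, 646–675.
- Lecué, G., Mitchell, C., 2012. Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics* 6, 1803–1837.
- Leung, G., Barron, A. R., 2006. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52, 3396–3410.
- Maillard, G., 2020. *Hold-out and Aggregated Hold-out.* Ph.D. thesis, Université Paris-Saclay.
- Maillard, G., Arlot, S., Lerasle, M., 2021. Aggregated hold-out. *Journal of Machine Learning Research* 22. arXiv:1909.04890.
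- Rasines, D. G., Young, G. A., 2023. Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.
- Rigollet, P., Tsybakov, A. B., 2007. Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics* 16, 260–280.
- Yang, Y., 2001. Adaptive regression by mixing. *Journal of the American Statistical Association* 96, 574–588.
- Zhang, P., 1993. Model selection via multifold cross validation. *Annals of Statistics* 21, 299–313.
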